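# On Width Advantage and Dimension of Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A quadratic neuron adds a power term to a product of two affine forms. Fan *et al.* compared networks of such neurons, under linear activation, with conventional networks with quadratic activation, and found the former more expressive. We determine the size of this advantage. A quadratic network whose input and layers have width $n$ can be reproduced at the same depth with $3n$ squaring neurons per layer, or with $2n$ neurons lacking the power term. We prove that both factors are asymptotically optimal for depth $o(\log n)$. This holds even if the competitor need only approximate arbitrarily well and is limited only in its last hidden layer. At arbitrary depth, $2n-O(\sqrt n)$ squaring neurons are necessary. This rises to $3n-17$ if the input and the layers below the top two are widened to $4n$. We also find the exact dimension of the algebraic variety of a quadratic network. The formula holds when the input and hidden widths are at least seven and no hidden width exceeds $\max\{k,ck^2/\log^2k\}$, where $k$ is the smallest earlier width and $c>0$ is a constant. The exponent of $k$ cannot be raised.

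## I. INTRODUCTION

Multiplication can be built into a neural network in several ways. One can square the output of a conventional neuron, or let a neuron multiply two affine forms. The quadratic neuron studied by Fan *et al.* [1] adds a weighted sum of the squared inputs, called the power term, to such a product. For networks with linear activation, they gave an upper bound on the dimension of the associated algebraic variety, and argued that this dimension is strictly larger than for quadratic activation. Their experiments also suggested that the power term matters.

These findings leave open how large the advantage is. In [1], one quadratic neuron with $n$ inputs is expanded into order $n^2$ squares. However, a whole layer of $n$ such neurons needs only $3n$ squares, so the advantage in width is at most a factor of three. Comparing numbers of parameters shows a factor of at most about $\sqrt3$, since an inner layer has about $3n^2$ weights in one network and $r^2$ in a competitor of width $r$. To go further, we must show that a family with few parameters escapes a family with many more.

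We do this by discarding information. We restrict the input to a union of small subspaces, on which the lower layers of a quadratic network already produce every form of the relevant degree. The lower layers of the competitor then give it no further freedom. We also keep only a few combinations of the outputs, so that its output weights hardly count. After these two steps, a dimension count gives the right constant.

**Main Contributions.** All results concern linear activation. Let the quadratic network have $H$ layers, with its last two widths equal to $n$ and all other widths at least $n$. Table I bounds the width that a competitor of the same depth needs in its last hidden layer. Below the stated lower bounds, almost every quadratic network lies at a positive distance from all competitors. In addition, Proposition 6 gives the exact dimension of the algebraic variety, for input and hidden widths of at least seven and layers that may expand almost quadratically.

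**TABLE I.** Width of the competitor's last hidden layer.

| | Quadratic activation | No power term |
|---|---|---|
| Sufficient, any $H$ | $3n$ | $2n$ |
| Necessary, $H=o(\log n)$ | $(3-o(1))n$ | $(2-o(1))n$ |
| Necessary, any $H$, other widths $\ge4n$ | $3n-17$ | $2n-8\sqrt n$ |
| Necessary, any $H$ | $2n-O(\sqrt n)$ | not studied |

## II. RELATED WORK

**Quadratic neurons.** Neurons that multiply two affine forms appear in [2], [3], and are treated in [1] as quadratic neurons without the power term. An exponential separation between shallow quadratic and shallow conventional networks is proved in [4]. The number of products needed for one real quadratic form is studied in [5]. For $H=1$, our question about squares asks for a partially symmetric border rank of a structured $n\times n\times n$ tensor. The standard certificates, Koszul–Young flattenings, reach about $2n$ [6]. We know of no earlier sharp width comparison between the three designs considered here.

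**Algebraic varieties of networks.** Kileel *et al.* [7] proposed dimension as a measure of expressivity. For monomial activations, the expected dimension has since been established in many cases [8]–[10]. These include non-increasing widths, and expanding widths when the activation degree is large enough. Those results do not cover quadratic neurons. The variety of a single quadratic neuron is that of the two-factor analysis model, whose dimension is known [11].

**Tools.** Tangent spaces to sums of powers are computed as in [12]. Taking second derivatives at a zero follows Mignon and Ressayre [13], and bounding a sum of products through its critical points is a known method [14]. Lemma 3 is a statement of the kind predicted by Fröberg's conjecture [15], for special quadrics. Its proof uses lines with restricted slopes, an idea that goes back to Ruzsa and Szemerédi [16].

## III. WIDTH ADVANTAGE OF QUADRATIC NETWORKS

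Fix an architecture $\mathbf d=(d_0,\dots,d_H)$. As in [1], a quadratic network with linear activation is a map $F=q_H\circ\cdots\circ q_1$, where

$$q_h(x)=(W^{h,r}x+b^{h,r})\odot(W^{h,g}x+b^{h,g})+W^{h,b}(x\odot x)+c^h$$

and $\odot$ is the entrywise product. Put $D=2^{H-1}$. Let $\mathcal V_{\mathbf d}$ be the Zariski closure of these networks among complex polynomial maps of degree at most $2D$. Real weights are Zariski dense, so $\mathcal V_{\mathbf d}$ also contains all networks with complex weights. A *form* is a homogeneous polynomial, and powers of vectors are taken entrywise.

We use three standard facts [17].

- **(F1)** The image of a complex polynomial map has the same Zariski and Euclidean closure. Its dimension is the largest rank of the differential, which is attained generically.
- **(F2)** The common zeros of $e$ forms of positive degree in $w$ variables make up a cone of dimension at least $w-e$. The dimension of this cone is upper semicontinuous in the coefficients.
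- **(F3)** Symmetric matrices of corank at least $\kappa$ have codimension $\binom{\kappa+1}2$.

### A. Three Realizations

**Competitors.** In a *square network*, each neuron squares an affine form of the previous layer. In a *product network*, each neuron multiplies two affine forms. Both have $H$ hidden layers and an affine output layer.

**Proposition 1 (Simulation).** *Every quadratic network equals a square network with hidden widths $d_{h-1}+2d_h$, and a product network with hidden widths $d_{h-1}+d_h$, for $h=1,\dots,H$.*

*Proof.* Layer $h$ is an affine function of $d_h$ products and $d_{h-1}$ squares. Each product satisfies $4uv=(u+v)^2-(u-v)^2$. The affine function can be absorbed into the next layer. ∎

For the lower bounds, we enlarge the two classes to

$$\mathcal S_r=\Big\{R+\sum_{j=1}^rc_jg_j^2\Big\},\qquad \mathcal P_r=\Big\{R+\sum_{j=1}^rc_jg_jg_j'\Big\}.$$

Here $c_j\in\mathbb C^{d_H}$, the $g_j,g_j'$ are arbitrary forms of degree $D$, and $R$ is an arbitrary polynomial map of degree less than $2D$. A competitor with $r$ neurons in its last hidden layer belongs to the corresponding class, whatever its other widths are.

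Let $r_{\rm sq}(\mathbf d)$ be the least $r$ with $\mathcal V_{\mathbf d}\subseteq\overline{\mathcal S_r}$, and define $r_{\rm pr}(\mathbf d)$ likewise with $\mathcal P_r$. If $r<r_{\rm sq}(\mathbf d)$, the real weights for which $F\in\overline{\mathcal S_r}$ form a proper algebraic subset. Hence almost every quadratic network has positive distance from $\mathcal S_r$ in every norm. The same holds for products.

For the rest of this section, **assume that $d_{H-1}=d_H=n$ and that all $d_h\ge n$.** Proposition 1 gives $r_{\rm sq}\le3n$ and $r_{\rm pr}\le2n$.

### B. Restriction and Projection

Let $A=\mathbb C[\xi_1,\dots,\xi_\ell]^t$, with componentwise multiplication, and let $A_e$ consist of the $t$-tuples of forms of degree $e$. Substituting elements of $A_1$ for the inputs amounts to restricting a network to $t$ subspaces. By polarization, the squares of elements of $A_e$ span $A_{2e}$. Define

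$$\mathcal T_m=\Big\{\sum_{i=1}^n\alpha_iy_i^2+\sum_{i=1}^n\beta_iu_iv_i:\ \alpha_i,\beta_i\in\mathbb C^m,\ y_i,u_i,v_i\in A_D\Big\}\subseteq A_{2D}^m.$$

**Lemma 1.** *Suppose that $a=\dim A_D\le n$.*

*(a) For $1\le m\le n$, we have $(a+m-1)\,r_{\rm sq}(\mathbf d)\ge\dim\overline{\mathcal T_m}$.*

*(b) If $\dim A_{2D}\ge2n$, then $(2a+n-2)\,r_{\rm pr}(\mathbf d)\ge2n^2$.*

*Proof.* Consider the linear maps that take the part of degree $2D$ of a polynomial map, substitute elements of $A_1$ for the inputs, and multiply by an $m\times n$ matrix $\Pi$. Every such map sends $\mathcal S_r$ into the same set

$$\Sigma_r=\Big\{\sum_{j=1}^rc_jg_j^2:\ c_j\in\mathbb C^m,\ g_j\in A_D\Big\}.$$

Each term has one redundant scale, so $\dim\overline{\Sigma_r}\le r(a+m-1)$. For $r=r_{\rm sq}(\mathbf d)$, all images of quadratic networks lie in $\overline{\Sigma_r}$. We show that these images include a dense subset of $\mathcal T_m$.

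First, the input of the last layer can be made equal to any $y\in A_D^n$. If $H=1$, substitute $y$ directly. Otherwise, note that $\dim A_{2e}\le n$ whenever $2e\le D$. Substitute $n$ elements of $A_1$ whose squares span $A_2$. Using only power terms, the first layer can then output any $n$ elements of $A_2$. If $H>2$, choose them so that their squares span $A_4$, and continue up to layer $H-1$.

Now suppose that the $y_i$ span $A_D$ and the $\beta_i$ span $\mathbb C^m$. Both conditions hold on a dense set. Any $u_i,v_i\in A_D$ are linear combinations of the $y_j$, so the last layer can output

$$u_iv_i+\sum_jC_{ij}y_j^2,\qquad i=1,\dots,n,$$

for any matrix $C$. Let $\Pi$ have columns $\beta_i$. Since $\Pi$ is onto, we can choose $C$ so that $\Pi C$ has columns $\alpha_j$. Thus $\mathcal T_m\subseteq\overline{\Sigma_r}$, which proves (a).

For products, each term has two redundant scales, and the same argument gives $(2a+m-2)\,r_{\rm pr}\ge\dim\overline{\mathcal T_m}$. Take $m=n$, and choose the $y_i^2$ and $u_iv_i$ to be $2n$ linearly independent squares. Varying the $\alpha_i$ and $\beta_i$ gives a linear space of dimension $2n^2$ inside $\mathcal T_n$. This proves (b). ∎

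**Proposition 2 (One Layer).** *For $H=1$, we have $r_{\rm sq}\ge3n-17$ and $r_{\rm pr}\ge2n-8\sqrt n$.*

*Proof.* For squares, we may assume that $n\ge6$. Take $t=1$, $\ell=n$ and $m=6$, and split the outputs into three pairs. Assign the $n$ squares to the first pair, and $b=\lfloor n/2\rfloor$ products to each of the other two. Within each pair, fix pairwise independent coefficient vectors in $\mathbb C^2$.

For one pair, differentiate with respect to its $p$ linear forms, where $p=n$ or $p=2b$. Do so at a point where these forms $w_1,\dots,w_p$ are independent, and extend them to a basis. After relabeling, the differential is

$$(e_{jl})\longmapsto\sum_{j\le p}\sum_{l\le n}\gamma_je_{jl}\,w_jw_l,$$

where $\gamma_j$ is a nonzero multiple of the coefficient vector of the term containing $w_j$. Its kernel is defined by $e_{jl}=0$ for $l>p$ and $\gamma_je_{jl}+\gamma_le_{lj}=0$ for $j,l\le p$. This leaves one free parameter for each product and none for the squares. Therefore

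$$\dim\overline{\mathcal T_6}\ge n^2+2b(2n-1)\ge3n^2-3n+1>(3n-18)(n+5).$$

Lemma 1(a) gives $r_{\rm sq}\ge3n-17$.

For products, we may assume that $n\ge16$. Take $t=1$ and $\ell=\lceil2\sqrt n\rceil\le n$. Then $\dim A_2\ge2n$, and Lemma 1(b) gives $r_{\rm pr}\ge2n^2/(n+4\sqrt n)\ge2n-8\sqrt n$. ∎

**Proposition 3 (Deep Networks).** *Let $H\ge2$, and let $k\ge4$ be an even integer with $k\binom{k+D-1}{D}\le n$. Then*

$$r_{\rm sq}(\mathbf d)\ge3n\Big(1-\frac6k\Big),\qquad r_{\rm pr}(\mathbf d)\ge2n\Big(1-\frac8k\Big).$$

*In particular, if $H=o(\log n)$, then $r_{\rm sq}=(3-o(1))n$ and $r_{\rm pr}=(2-o(1))n$.*

*Proof.* Take $\ell=k$. Let $N$ and $N'$ be the numbers of monomials of degrees $D$ and $2D$ in $k$ variables. Then $\binom{k+1}2\le N\le n/k$, and so $n\ge k^2$.

Let $\mathcal Z$ be the set of sums of $k$ squares of forms of degree $D$ in these variables. At $(\xi_1^D,\dots,\xi_k^D)$, the image of the differential of its parametrization is spanned by the monomials of degree $2D$ divisible by some $\xi_i^D$. Only the monomials $\xi_i^D\xi_j^D$ are divisible by two of these powers. Hence

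$$N'\ge\dim\overline{\mathcal Z}\ge kN-\binom k2\ge(k-1)N.\tag{1}$$

For squares, take $t=\lfloor n/N\rfloor$ and $m=3\lfloor n/k\rfloor$. Then $3n/4\le a=tN\le n$ and $m/a\le4/k$. Assign $k$ squares to each of $m/3$ outputs, and $k/2$ products to each of the others. This uses at most $n$ squares and $n$ products. Over $\mathbb C$, a sum of two squares is one product, so $\mathcal T_m$ contains the Cartesian power $\mathcal Z^{mt}$. By Lemma 1(a) and (1),

$$r_{\rm sq}\ge\frac{m(k-1)a}{a+m}\ge3(n-k)\Big(1-\frac1k\Big)\Big(1-\frac4k\Big)\ge3n\Big(1-\frac6k\Big).$$

For products, take $t=\lceil2n/N'\rceil$. Then $\dim A_{2D}\ge2n$, and (1) gives

$$a=tN\le\frac{2n}{k-1}+N\le\frac{4n}k\le n.$$

Lemma 1(b) yields $r_{\rm pr}\ge2n/(1+8/k)\ge2n(1-8/k)$.

Finally, $kN\le k(D+1)^k\le2^{(H+1)k}$. We may therefore take the largest even $k\le(\log_2n)/(H+1)$, which tends to infinity when $H=o(\log n)$. ∎

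**Remark 1.** In this range of depths, one quadratic neuron is worth three squaring neurons, and removing the power term doubles the required width. Some limit on the competitor's depth is needed for the factor three. At unbounded depth, square networks of width $2n+1$ approximate every continuous map $\mathbb R^n\to\mathbb R^n$ on compact sets [18].

### C. Arbitrary Depth

Lemma 1 loses its force when $D$ is large compared with $n$. In that range, we use common zeros of the competitor's forms instead.

**Proposition 4.** *Let $H\ge2$ and $d_0,\dots,d_{H-2}\ge4n$. Then $r_{\rm sq}(\mathbf d)\ge3n-17$ and $r_{\rm pr}(\mathbf d)\ge2n-8\sqrt n$.*

*Proof.* Set all but $4n$ inputs to zero. Let $L$ be an $n\times4n$ matrix whose maximal minors are all nonzero. Using power terms, the first $H-1$ layers compute $Y=Lx^D$. Let $q$ be a layer without biases such that $q^{-1}(0)=\{0\}$. Such layers are dense among the layers without biases, by (F2) and the example $q(y)=y\odot y$. Put $F=q\circ Y$.

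Let $r=r_{\rm sq}(\mathbf d)\le3n$. By (F1), $F$ is a limit of maps $F_\nu=\sum_{j\le r}c_{j\nu}g_{j\nu}^2$. By (F2), the forms $g_{j\nu}$ have a common zero $x_\nu$ of norm one. At this point $F_\nu$ vanishes, and its quadratic Taylor term is $\sum_jc_{j\nu}(dg_{j\nu})^2$.

Pass to a subsequence with $x_\nu\to x^*$. Then $F(x^*)=0$, so $Y(x^*)=0$. By the choice of $L$, the point $x^*$ has more than $n$ nonzero coordinates. The differential $dY$ at $x^*$ is therefore onto. The quadratic Taylor term of $F$ at $x^*$ is $q\circ dY$, and it is the limit of the terms above. Composing with a right inverse of $dY$ shows that $q$ is a limit of combinations of $r$ squares.

Biases affect only terms of lower degree, so $r\ge r_{\rm sq}(n,n)$. Proposition 2 now applies.

For products, we may assume that $r=r_{\rm pr}(\mathbf d)<2n$. The $2r$ factors then have a common nonzero zero, and the argument is the same. ∎

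**Proposition 5.** *For every $H\ge2$, we have $r_{\rm sq}(\mathbf d)>2n-\sqrt{2n}-1$.*

*Proof.* Set all but $n$ inputs to zero. Choose an $n\times2n$ matrix $K=[C\ \ I]$ and a $2n\times n$ matrix $L$, both with all maximal minors nonzero. Put $F=K(Lx^D)^2$. If $L_1,L_2$ are the two square blocks of $L$ and $Y=L_1x^D$, then $F=CY^2+(L_2L_1^{-1}Y)^2$. Thus $F\in\mathcal V_{\mathbf d}$.

For $\lambda\ne0$, the vector $\omega=K^\top\lambda$ has at most $n-1$ zero entries. We have $\lambda^\top F=y^\top Qy$, where $y=x^D$ and $Q=L^\top\operatorname{diag}(\omega)L$. A critical point of $\lambda^\top F$ with support $J$ satisfies $Q_{JJ}y_J=0$. Hence the critical set has dimension at most the largest corank of a principal submatrix of $Q$.

For fixed $\lambda$ and $J$, the map $L\mapsto Q_{JJ}$ is a submersion, because $\operatorname{diag}(\omega)L$ has full column rank. By (F3), corank at least $\kappa$ is a condition of codimension $\binom{\kappa+1}2$ on $L$. The direction of $\lambda$ has $n-1$ parameters. So, for generic $L$, every corank that occurs satisfies $\binom{\kappa+1}2\le n-1$. All the critical sets then have dimension less than $\min\{n,\sqrt{2n}\}$.

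On the other hand, consider a map $\sum_{j\le r}c_jg_j^2$. Some unit vector $\lambda$ annihilates $\min\{r,n-1\}$ of the $c_j$. The resulting combination is critical wherever the remaining $g_j$ vanish, which is a cone of dimension at least $\min\{n,2n-1-r\}$. By compactness of the unit sphere and (F2), every limit of such maps also has a combination with a critical set this large. Applying this to $F$ with $r=r_{\rm sq}(\mathbf d)$ gives $2n-1-r<\sqrt{2n}$. ∎

## IV. DIMENSION OF QUADRATIC NETWORKS

We now allow general widths and compute $\dim\mathcal V_{\mathbf d}$. We first analyze one layer, and then show that changes in different layers can cancel only through rescaling.

### A. A Single Layer

After homogenizing with a variable $z_0$, a neuron with $n$ inputs is a form

$$q=uv+\sum_{j=0}^nc_jz_j^2,$$

where $u,v$ belong to the space $V$ of linear forms in $z_0,\dots,z_n$. Its first-order variations make up the space

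$$T_q=uV+vV+\operatorname{span}\{z_0^2,\dots,z_n^2\}.$$

**Lemma 2.** *Let $n\ge5$ and $1\le m\le(n-1)(n-4)/2$, and let $q_1,\dots,q_m$ be generic neurons. For each $i$, we have $\dim T_{q_i}=3n+2$. Moreover, the forms $z_0z_1,\dots,z_0z_n$ and $q_l$ $(l\ne i)$ are linearly independent modulo $T_{q_i}$.*

*Proof.* Write $T=T_{q_i}$. The quadratic forms vanishing on $\Lambda=\{z_0=u=v=0\}$ make up the space $z_0V+uV+vV$, of dimension $3n$. As $u,v$ vary, the restrictions of $z_1,\dots,z_n$ to $\Lambda$ can be any spanning family of linear forms in $n-2$ variables. Since $n\le\binom{n-1}2$, their squares are generically independent. Hence $\dim(T+z_0V)=4n$.

We also have $\dim T\le(2n+1)+(n+1)$ and $z_0^2\in T$. It follows that $\dim T=3n+2$ and that the $n$ forms $z_0z_j$ are independent modulo $T$.

The codimension of $T+z_0V$ is $\binom{n+2}2-4n\ge m-1$. Neurons span all quadratic forms, so $m-1$ generic neurons are independent modulo this space. ∎

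### B. Composition of Layers

Call forms $Y_0,\dots,Y_n$ of a common degree $e$ *tame* if they are linearly independent and every relation $\sum_iY_ia_i=0$ with forms $a_i$ of degree $e$ is trivial. Here *trivial* means that $a_i=\sum_j\kappa_{ij}Y_j$ for a constant skew-symmetric matrix $\kappa$.

Tameness is a Zariski open condition, since for independent forms it says that the space of relations has the least possible dimension $\binom{n+1}2$. Tame forms satisfy no nonzero homogeneous quadratic equation, since its matrix would be both symmetric and skew-symmetric.

**Lemma 3.** *There is an absolute constant $0<c\le1/6$ with the following property. Let $k\ge7$ and*

$$n\le\psi(k):=\max\{k,\ ck^2/\log^2k\}.$$

*Then there are neurons $y_1,\dots,y_n$ with $k$ inputs and no biases such that, for all $E\ge1$ and $d\ge k$, the forms $x_0^{2E}$ and $y_i(x_1^E,\dots,x_k^E)$ are tame in $\mathbb C[x_0,\dots,x_d]$.*

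The proof is in the Appendix.

**Proposition 6 (Exact Dimension).** *Suppose that $d_0,\dots,d_{H-1}\ge7$ and $d_H\ge1$, and that $d_h\le\psi(\min_{j<h}d_j)$ for $1\le h<H$. Then*

$$\dim\mathcal V_{\mathbf d}=\sum_{h=1}^Hd_h(3d_{h-1}+2)-\sum_{h=1}^{H-1}d_h.\tag{2}$$

*In contrast, if $d_h\ge\binom{d_{h-1}+2}2$ for some $h<H$, the dimension is strictly smaller than the right side of (2).*

*Proof.* Homogenize each layer, and give it the fixed extra coordinate $q_{h,0}=z_0^2$. Let $Y_0=(x_0,\dots,x_{d_0})$ and $Y_h=q_h(Y_{h-1})$.

Fix $1\le h<H$ and let $k=\min_{j<h}d_j$. The earlier layers can square $k$ coordinates repeatedly, and layer $h$ can use the neurons of Lemma 3. Thus $Y_h$ is tame for some weights. By openness, all these $Y_h$ are tame for generic weights. Since $\psi(k)\le(k-1)(k-4)/2$ for $k\ge7$, Lemma 2 applies to each hidden layer. It also applies with $m=1$ to each output neuron. We fix generic weights, so that, in addition, each neuron is nondegenerate and has all $c_j\ne0$.

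A variation of the weights gives variations $\dot q_{h,i}\in T_{q_{h,i}}$ for $i\ge1$. These range over a space of dimension $\sum_hd_h(3d_{h-1}+2)$. They propagate by

$$\dot Y_{h,i}=\dot q_{h,i}(Y_{h-1})+\sum_j(\partial_jq_{h,i})(Y_{h-1})\,\dot Y_{h-1,j}.\tag{3}$$

By (F1), it suffices to show that the variations with $\dot Y_H=0$ form a space of dimension $\sum_{h=1}^{H-1}d_h$. Rescaling a hidden neuron and compensating in the next layer gives this many independent variations. We show that there are no others.

*From the output to the input.* We claim that $\dot Y_h=M_hY_h$ for constant matrices $M_h$, with $M_H=0$ and $M_0=0$. Suppose this holds for some $h\ge2$. Write $Y=Y_{h-1}$ and $q_{h,1}(z)=z^\top Qz$ with $Q$ symmetric. By (3), $Y^\top Q\dot Y$ is a quadratic form in $Y$, say $Y^\top BY$. Tameness, applied to the relation $Y^\top(Q\dot Y-BY)=0$, shows that the entries of $Q\dot Y$ lie in the span of the entries of $Y$. Since $Q$ is invertible, the claim holds for $h-1$.

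The zeroth row of each $M_h$ vanishes, because $Y_{h,0}$ is fixed. As $Y_{h-1}$ satisfies no quadratic equation, (3) becomes an identity of quadratic forms:

$$\dot q_{h,i}+\sum_j(M_{h-1}z)_j\,\partial_jq_{h,i}=\sum_l(M_h)_{il}\,q_{h,l}.\tag{4}$$

*From the input to the output.* Suppose that $(M_{h-1}z)_j=\mu_jz_j+\tau_jz_0$ for $j\ge1$, as is true for $h=1$. Let $c_j$ be the diagonal coefficients in the expression for $q_{h,i}$. Reducing (4) modulo $T_{q_{h,i}}$ gives

$$2\sum_{j\ge1}c_j\tau_jz_0z_j\equiv\sum_{l\ne0,i}(M_h)_{il}\,q_{h,l}.$$

By Lemma 2, all coefficients on both sides vanish. For $h=H$, the right side is already zero and the case $m=1$ suffices. Thus $M_{h-1}$ is diagonal, and $M_h$ has the form needed for the next step.

All $M_h$ are therefore diagonal, with zeroth entry zero. By (4), they determine the variation. This proves (2).

Finally, suppose that $d_h\ge\binom{d_{h-1}+2}2$ for some $h<H$. The $d_h+1$ forms $q_{h,l}$ are then dependent, so $\lambda(Y_h)=0$ for a nonzero linear form $\lambda$. Varying one neuron of layer $h+1$ by $u\lambda$ changes no layer output. This variation is independent of the rescalings. Since $\dim T_q\le3n+2$ always holds, the dimension falls below (2). ∎

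**Remark 2.** For constant width $n\ge7$, formula (2) gives $3Hn^2+(H+1)n$. The parameter bound in [1, Lemma 2] can therefore be lowered by exactly $Hn$. The difference comes from multiplying one affine factor of a neuron by a scalar and dividing the other by it. The second bound in that lemma counts forms of degree $2^{H-1}$. For $H$ quadratic layers with biases, it should be replaced by $d_H\binom{d_0+2^H}{2^H}$.

## V. DISCUSSION AND CONCLUSION

We have measured the advantage of quadratic neurons under linear activation. For constant width $n$ and depth $o(\log n)$, it is asymptotically a factor of three in width over quadratic activation, and a factor of two over neurons without the power term. The same factors hold for the last layer at every depth when the lower widths are at least $4n$. We have also obtained the exact dimension for widths of at least seven, in a range of expansion whose exponent is optimal.

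Several questions remain. For constant width and larger depth, our results place the factor for quadratic activation only between two and three. The positive distances we obtain come with no quantitative estimate. We do not know whether the logarithms in Proposition 6 can be removed, and our proofs do not cover ReLU activation.

## APPENDIX

Here we prove Lemma 3. If $n\le k$, take $y_i=x_i^2$. A monomial of degree $4E$ divisible by two of the $x_i^{2E}$ is their product, so all relations are trivial. By decreasing $c$, we may now assume that $k$ is large.

**A system of lines.** Let $t=\lceil2\log_2k\rceil$ and $s=4t$. Choose a prime $p$ with $k/(2s)\le p\le k/s$. For large $k$, we have $p>s$. Identify the points of $\{1,\dots,s\}\times\mathbb F_p$ with some of the variables $x_1,\dots,x_k$.

Choose a uniformly random set $\Gamma\subseteq\mathbb F_p$ of size $\lfloor p/32\rfloor$. The *lines* are the sets

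$$\{(j,\alpha j+\beta):1\le j\le s\},\qquad\alpha\in\Gamma,\ \beta\in\mathbb F_p.$$

Two lines share at most one point. Call two distinct variables *adjacent* if they lie on a common line. Variables outside the grid are adjacent to nothing.

For $\delta\ne0$, the point $(j_0,\alpha j_0+\beta+\delta)$ is adjacent to $(j,\alpha j+\beta)$ only if $j\ne j_0$ and $\alpha+\delta/(j_0-j)\in\Gamma$. These $s-1$ slopes are distinct. The probability that at least $t$ of them lie in $\Gamma$ is at most

$$\binom st32^{-t}\le2^{-t}\le k^{-2}.$$

There are fewer than $k^2$ triples $(\alpha,\delta,j_0)$. We can therefore fix $\Gamma$ so that every variable outside a line is adjacent to at most $t-1$ of its points. Since $s=4t$, we obtain:

(∗) *For any set of at most four variables outside a line, at least four points of the line are adjacent to none of them.*

There are $p\lfloor p/32\rfloor\ge ck^2/\log^2k$ lines. Keep $n$ of them, $B_1,\dots,B_n$, and let adjacency refer to these lines only. Property (∗) is preserved. Define

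$$y_i=\frac12\Big(\sum_{x\in B_i}x\Big)^2-\frac12\sum_{x\in B_i}x^2.$$

This is a quadratic neuron. It is the sum of the products of two distinct variables in $B_i$. Different $y_i$ have no monomial in common.

**Relations among the $y_i$.** Suppose that $\sum_iy_ia_i=0$, where the $a_i$ are quadratic forms in any number of variables. Write $a_i[zw]$ for the coefficient of $zw$ in $a_i$.

*Step 1: Both variables outside $B_i$.* Let $z,w\notin B_i$, possibly equal. By (∗), choose distinct $x,x'\in B_i$ adjacent to neither, and consider the coefficient of $xx'zw$ in the relation. If $z,w$ are not adjacent, it gives $a_i[zw]=0$. If they are distinct points of $B_j$, it gives

$$a_i[zw]+a_j[xx']=0.$$

By (∗), the same $x,x'$ can serve two pairs $z,w$ at once. Hence $a_i[zw]$ takes a single value $\kappa_{ij}$ on pairs of distinct points of $B_j\setminus B_i$. Since $x,x'\in B_i\setminus B_j$, we have $\kappa_{ji}=-\kappa_{ij}$. Put $\kappa_{ii}=0$ and subtract this trivial relation. Now $a_i[zw]=0$ whenever $z,w\notin B_i$.

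*Step 2: One variable outside $B_i$.* Let $w\notin B_i$, and let $U$ be the set of points of $B_i$ not adjacent to $w$. Then $|U|\ge4$. Take distinct $x,x'\in U$ and $z\in B_i\setminus\{x,x'\}$. If $z,w$ lie on a line $B_j$, then $x,x'\notin B_j$, so $a_j[xx']=0$ by Step 1. In all cases, the coefficient of $xx'zw$ gives

$$a_i[xw]+a_i[x'w]+a_i[zw]=0.$$

Applying this to all triples in $U$ shows that $a_i[xw]=0$ for $x\in U$. The same equation then gives $a_i[zw]=0$ for every $z\in B_i$.

*Step 3: Both variables in $B_i$.* Each $a_i$ now involves only variables in $B_i$. Every monomial of $y_ia_i$ contains two distinct points of $B_i$ and no variable outside it. These products therefore have no monomial in common, so each vanishes and $a_i=0$. The original relation was trivial.

**Adding $y_0=x_0^2$.** In a relation $x_0^2a_0+\sum_{i\ge1}y_ia_i=0$ with quadratic forms $a_i$, the terms divisible by $x_0^2$ give $a_0=-\sum_{i\ge1}a_i[x_0^2]\,y_i$. Subtracting a trivial relation makes $a_0=0$, and the previous case applies.

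There is also no nonzero relation among $y_0,\dots,y_n$ with coefficients of degree zero or one. Multiplying it by a power of a new variable would give a nontrivial relation with quadratic coefficients.

**Substituting powers.** The forms $y_i(x^E)$ are linearly independent. Suppose that $\sum_{i\ge0}y_i(x^E)a_i=0$ with forms $a_i$ of degree $2E$. Sort the monomials by their exponents modulo $E$:

$$a_i=\sum_\rho x_0^{\rho_0}\cdots x_d^{\rho_d}\,a_{i,\rho}(x^E),\qquad0\le\rho_j<E.$$

Each $\rho$ gives a separate relation $\sum_iy_ia_{i,\rho}=0$. For $\rho\ne0$, its coefficients have degree at most one, so they vanish. For $\rho=0$, the relation is trivial. Thus the forms $y_i(x^E)$ are tame. ∎
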